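# Fill in Inertia-Controlling Factorizations of Sparse KKT-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pivot strategy of Forsgren and Murray keeps the inertia of the factorized part of a KKT-matrix correct until every constraint has been eliminated. We ask how much fill this restriction causes when the pivots are chosen in the best possible way. For matrices with $n$ variables, fixed treewidth $w\ge3$ and at most $k$ nonpositive eigenvalues in the reduced Hessian, the worst-case number of nonzeros in the triangular factor is shown to be of order $n^2/\log^2(2n/(k+1))$. It is therefore of order $n^2/\log^2 n$ even when the reduced Hessian is positive definite. The bound is attained by matrices that have a diagonal Hessian, a well-conditioned reduced Hessian, and an unrestricted factorization with $O(n)$ nonzeros and bounded multipliers. If the constraints also have bounded length, $O(n)$ nonzeros suffice for a positive-definite reduced Hessian and $O(n\log n)$ suffice in general. The last bound cannot be improved by more than a factor of order $\log\log n$. Arithmetic is exact throughout, and the upper bounds impose no threshold on the size of the pivots.

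**Keywords:** KKT-matrix, inertia-controlling factorization, fill, treewidth, reduced Hessian, artificial bounds.

## 1. Introduction

A Newton method for minimizing a function subject to $Ax=b$ obtains its search direction from the *KKT-matrix*

$$K=\begin{pmatrix}H&A^T\\A&0\end{pmatrix},$$

where $H$ is the Hessian and $A$ is an $m\times n$ matrix of full row rank. If the columns of $Z$ form a basis for the null space of $A$, then $Z^THZ$ is the *reduced Hessian*. Forsgren and Murray [FM90] showed that one factorization $\Pi^TK\Pi=LBL^T$ yields both a descent direction and a direction of negative curvature, provided that only three types of pivot are accepted until all rows of $A$ have been eliminated. Such factorizations are now called *inertia-controlling*. They have been developed further by Forsgren and Gill [FG98] and Forsgren [For02], and are used in regularized SQP methods [GKR12].

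The restriction may conflict with a fill-reducing ordering. This is pointed out in [FM90], and it is one reason why other methods use an unrestricted factorization and repeat it with a shifted Hessian when necessary [WB06]. However, a conflict with one ordering does not show that all sparse orderings are excluded. Our question is how sparse the *best* inertia-controlling factorization is.

Two extreme cases are easy. If $H$ is positive definite, the restriction is void [FM90, Lemma 4.6]. If $H=-I$ and $A$ is a single row of ones, the first pivot must contain the constraint, and the remaining matrix is dense. The interesting case lies between them: $H$ is indefinite, but the reduced Hessian has few negative eigenvalues or none. This is the situation near a local minimizer.

We measure sparsity by the treewidth of the graph of $K$. Without inertia control, bounded treewidth permits symmetric elimination in a linear number of operations; see Fürer *et al.* [FHT20] and Solomonik [Sol25]. Constrained orderings for saddle-point matrices have been studied by Tůma [Tum02], Bridson [Bri07], de Niet and Wubs [NW09] and Lungten *et al.* [LSS18]. That work constructs particular orderings for special classes of matrices, usually with $H$ definite. We know of no earlier worst-case analysis of the best inertia-controlling order.

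For fixed treewidth $w\ge3$, the worst-case number of nonzeros in the sparsest inertia-controlling factor turns out to be as follows.

| | $Z^THZ$ positive definite | $Z^THZ$ arbitrary |
|---|---|---|
| Rows of $A$ unrestricted | $\Theta(n^2/\log^2n)$ | $\Theta(n^2)$ |
| At most $r$ nonzeros per row, $r\ge4$ fixed | $\Theta(n)$ | $O(n\log n)$, and $\Omega(n\log n/\log\log n)$ for infinitely many $n$ |

The first row consists of two cases of one formula, $\Theta(n^2/\log^2(2n/(k+1)))$, where $k$ bounds the number of nonpositive eigenvalues of $Z^THZ$. The upper bound is proved in Section 3 and the lower bound in Sections 4 and 5. The lower bound counts entries that are actually nonzero, and it holds for almost all values in an open set. It therefore applies also to codes that exploit the zeros in $2\times2$ pivots, as in [DGR*91]. The upper bounds concern exact arithmetic without pivot thresholds. Section 6 gives a consequence for artificial bounds, and Section 7 treats short rows.

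## 2. Basics

### 2.1. Terminology

The rows of $K$ are indexed by $n$ *variables* and $m$ *constraints*. The *length* of a constraint is the number of nonzeros in its row of $A$. For a set $E$ of $n_E$ variables and $m_E$ constraints, $K[E]$ is the corresponding principal submatrix, with blocks $H_E$ and $A_E$. Logarithms are to base two.

The *graph of $K$* joins two indices when their entry is nonzero. A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called *bags*. Each edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* is at most $w$ if bags of size $w+1$ suffice. Equivalently, some ordering gives a symbolic Cholesky factor with at most $w$ off-diagonal entries per column [BGHK95]. In that case the graph of $K$ has at most $w(n+m)\le2wn$ edges.

A pivot in an $LBL^T$-factorization is either a $1\times1$ block or a $2\times2$ block with one positive and one negative eigenvalue. A zero pivot is allowed only if its whole column in the Schur complement vanishes. A *stage* is the set of indices eliminated after some number of pivots. As in [FM90], a positive pivot on a variable has type $H^+$, a negative pivot on a constraint has type $A^-$, and a $2\times2$ pivot on a variable and a constraint has type $HA$.

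A factorization is *inertia-controlling* if it uses only these three types until all constraints are eliminated. We write $\operatorname{nnz}(L)$ for the number of nonzeros of $L$, including the diagonal, and $\varphi(K)$ for its minimum over all inertia-controlling factorizations of $K$.

### 2.2. Admissible sets

A set $E$ is called *admissible* if $K[E]$ has $n_E$ positive and $m_E$ negative eigenvalues.

**Lemma 2.1.** *The set $E$ is admissible if and only if $A_E$ has full row rank and $H_E$ is positive definite on the null space of $A_E$.*

**Proof.** This is a special case of Gould [Gou85, Lemma 3.4]. ∎

Inertia is additive over Schur complements. Hence a factorization is inertia-controlling exactly when all its stages are admissible, up to and including the first that contains every constraint. We call it *weakly inertia-controlling* if at least one admissible stage contains every constraint. Such a stage is what the formulas for the search directions in [FM90] require.

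The next lemma is the form without tolerances of [FM90, Lemma 4.3].

**Lemma 2.2.** *Let $E\subseteq F$, where $E$ is admissible and $A_F$ has full row rank. Starting from $E$, all constraints of $F$ can be eliminated by pivots of types $A^-$ and $HA$ within $F$. If $F$ is admissible, the rest of $F$ can then be eliminated by pivots of type $H^+$.*

**Proof.** Let $S$ be the Schur complement of $K[E]$. Let $c\in F\setminus E$ be a constraint, and let $a^T$ be its row restricted to the variables of $E$. If $Z_E$ is a null-space basis for $A_E$, then
$$S_{cc}=-a^TZ_E(Z_E^TH_EZ_E)^{-1}Z_E^Ta\le0 .$$
If $S_{cc}<0$, it is a pivot of type $A^-$. Otherwise $a=A_E^Ty$ for some $y$, and $S_{cj}=A_{cj}-\sum_iy_iA_{ij}$ for each variable $j\notin E$. Since $A_F$ has full row rank, $S_{cj}\ne0$ for some variable $j\in F\setminus E$, and $\{j,c\}$ is a pivot of type $HA$. In both cases the new stage is admissible, so the step can be repeated. If $F$ is admissible and all its constraints are eliminated, the remaining Schur complement within $K[F]$ is positive definite by additivity of inertia. ∎

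### 2.3. Nonzeros of the factor

Let a nonsingular pivot $P$ be taken at a stage $F$ with Schur complement $S$. Row $i$ of $L$ has a nonzero in the columns of $P$ if and only if row $i$ of $S$ does. When $K[F]$ is nonsingular, this requires a path from $i$ to $P$ in the graph of $K$ whose interior vertices lie in $F$.

For lower bounds, cancellation must be excluded. Fix a *pattern*, that is, a set of positions in $H$ and $A$ that may be nonzero, and assume that it contains the diagonal of $H$. A matrix $K$ with this pattern is *generic* if each of its minors is nonzero unless that minor vanishes for all matrices with the pattern. Almost every matrix with the pattern is generic. A *matching* assigns distinct variables to constraints, using positions of the pattern.

**Lemma 2.3.** *Let $K$ be generic, let $K[F]$ be nonsingular, and let $u,v$ be distinct variables outside $F$. Suppose that $F$ contains a set $W$ of $m_F-1$ variables such that the constraints of $F$ can be matched onto $W\cup\{u\}$ and also onto $W\cup\{v\}$. Then entry $(u,v)$ of the Schur complement of $K[F]$ is nonzero.*

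**Proof.** Up to sign, the entry is the minor with rows $F\cup\{u\}$ and columns $F\cup\{v\}$, divided by $\det K[F]$. It suffices to show that this minor is not identically zero. For each variable $j\in F\setminus W$, set $H_{jj}=1$ and set column $j$ of $A$ to zero. Set all other entries of $H$ to zero. If $R$ denotes the constraints of $F$, the minor becomes
$$\pm\det A[R,W\cup\{u\}]\,\det A[R,W\cup\{v\}].$$
The two matchings show that both factors are nonzero polynomials. ∎

### 2.4. A graph on the variables

For $d\ge1$, let $\Gamma_d$ be the graph that joins two variables if they are coupled by $H$ or occur together in a constraint of length at most $d$.

**Lemma 2.4.** *If the graph of $K$ has treewidth at most $w$, then $\Gamma_d$ has a tree decomposition with bags of size at most $(w+1)d$.*

**Proof.** In each bag for $K$, replace every constraint of length at most $d$ by its variables, and delete the other constraints. The subtree of a variable meets the subtree of each constraint in which it occurs, so the bags containing it still form a subtree. ∎

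## 3. Sufficient Fill

In this section the graph of $K$ has treewidth at most $w$, where $w\ge1$, and $Z^THZ$ has at most $k$ nonpositive eigenvalues, where $0\le k<n$. We write
$$\nu=\frac n{k+1},\qquad \ell=\log(2\nu)\ge1 .$$

The plan is to postpone the long constraints together with enough variables to make the rest of $K$ admissible. These variables are found by a packing and covering argument for subtrees, familiar from Robertson and Seymour [RS86].

**Lemma 3.1.** *Let $d,s\ge1$. Let $y$ be the number of constraints longer than $d$, and let $\hat A$ consist of the other rows of $A$. There is a set $X$ of at most $(w+1)d\,(k+y+n/s)$ variables such that every component of $\Gamma_d-X$ has at most $s$ variables, and $H$ is positive definite on $\{x:\hat Ax=0,\ x_X=0\}$.*

**Proof.** Call a connected vertex set of $\Gamma_d$ *bad* if it has more than $s$ elements, or if it supports a vector $x\ne0$ with $\hat Ax=0$ and $x^THx\le0$. Root the tree of Lemma 2.4. The bags that meet a given bad set form a subtree.

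Select a bad set whose subtree has its top node as deep as possible. Add the bag at that node to $X$, discard all bad sets that meet this bag, and repeat until none remain. A remaining subtree that met the selected one would contain its top node. Hence the selected subtrees are disjoint, and the selected sets are pairwise disjoint and nonadjacent.

At most $n/s$ selected sets have more than $s$ elements. The vectors belonging to the others are independent and mutually $H$-orthogonal. They span a subspace of the null space of $\hat A$ on which $H$ is negative semidefinite. Imposing the $y$ remaining constraints leaves a subspace of dimension at most $k$, so there are at most $k+y$ such vectors. This gives the bound on $|X|$.

No component of $\Gamma_d-X$ is bad. Each row of $\hat A$ meets at most one component, and $H$ does not couple different components. Positive definiteness follows by splitting $x$ among the components. ∎

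The logarithmic saving comes from the freedom to choose $d$.

**Theorem 3.1.** *There is an absolute constant $C$ such that $\varphi(K)\le Cw^4n^2/\ell^2$.*

**Proof.** Let $y(d)$ be the number of constraints longer than $d$, and let $d$ range over the powers of two in $[1,\sqrt\nu]$. There are at least $\ell/3$ such values. A constraint contributes at most twice its length to $\sum_d d\,y(d)$, so this sum is at most $4wn$. We may therefore fix $d\le\sqrt\nu$ with $d\,y(d)\le12wn/\ell$.

Apply Lemma 3.1 with $s=d\ell$. Since $dk\le n/\sqrt\nu\le2n/\ell$, we obtain
$$|X|\le(w+1)(12w+3)\,n/\ell. \tag{3.1}$$
Let $F$ consist of the variables outside $X$ and a maximal set of rows of $\hat A$ that are independent on these variables. By Lemma 2.1, $F$ is admissible. Deleting $|X|$ columns lowers the rank of $\hat A$ by at most $|X|$. Hence at most $2|X|+y(d)=O(w^2n/\ell)$ indices lie outside $F$.

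Each component of the graph of $K[F]$ is admissible. It has at most $s$ variables, and so at most $2s$ vertices. Eliminate the components one after another, using Lemma 2.2. A column of $L$ belonging to a component has nonzeros only in that component and its neighbors. The number of these rows is at most one plus the sum of the degrees, in the graph of $K$, of the vertices of the component. All these columns together thus have at most $2n+8swn$ nonzeros. This is $O(wn^2/\ell^2)$, because $s\le\ell\sqrt\nu$, $\nu\le n$ and $\ell^3=O(\sqrt\nu)$.

Finally, eliminate the remaining constraints by Lemma 2.2 and complete the factorization in any way. The trailing block of $L$ has $O(w^4n^2/\ell^2)$ entries. ∎

## 4. A Family of KKT-Matrices

Forsgren and Murray [FM90, Section 7] observe that a dense matrix of the form "identity minus rank one" may have a single negative eigenvalue that is hard to remove by fixing variables. We reproduce this behavior in a sparse problem by means of the Haar basis. Each Haar coefficient is represented as a sum of many variables, which makes it expensive to fix.

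### 4.1. The construction

Let $t\ge5$, $N=2^t$ and $p\ge1$. There are $p$ *blocks*, each with positions $1,\dots,N$. The word *interval* will mean a dyadic interval of a block: the whole block, its halves, their halves, and so on down to single positions. For an interval $I$ with $|I|\ge2$, the Haar vector $\psi_I$ equals $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere.

Every interval has a *bundle* of variables. The bundle of a single position $i$ is one variable $\xi_i$, with diagonal entry $-1$ in $H$. The bundle of an interval with $|I|\ge2$ consists of $2|I|$ variables $\eta_{I,j}$, each with diagonal entry $4$. The matrix $H$ has no other nonzeros. Thus
$$n=pN(2t+1),\qquad x^THx=4\|\eta\|^2-\|\xi\|^2 .$$

Define $z(x)\in\mathbb R^{pN}$ by
$$z(x)=\xi+\sum_{|I|\ge2}\theta_I\psi_I,\qquad \theta_I=\frac1{|I|}\sum_j\eta_{I,j}.$$
Each block has the constraints $c_i:\ z_i-z_{i+1}=0$ for $1\le i<N$. One further constraint is shared by all blocks:
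$$c_0:\quad\sum_{\text{blocks}}(z_1+z_N)=0 .$$
We write these constraints as $Ax=Dz(x)$. The matrix $D$ has full row rank and $z$ is onto, so $A$ has full row rank. Let $K_0$ be the resulting KKT-matrix.

The *ends* of $I=\{a+1,\dots,a'\}$ are the constraints $c_a$ and $c_{a'}$, where $c_N$ means $c_0$. If $|I|\ge2$, its *midpoint* is $c_{(a+a')/2}$. An end of $I$ is either $c_0$ or the midpoint of a longer interval containing $I$.

Our pattern consists of the diagonal of $H$ and, for each variable, the positions at the ends and the midpoint of its interval. It contains every nonzero of $K_0$. A few of its entries happen to vanish in $K_0$. Adjacency will always refer to the pattern.

### 4.2. An unrestricted factorization

Without inertia control, these matrices present no difficulty.

**Lemma 4.1.** *Every $K$ with this pattern that is sufficiently close to $K_0$ has the following properties.*

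*(i) For orthonormal $Z$, the matrix $Z^THZ$ has exactly $p-1$ negative eigenvalues, and all its eigenvalues have modulus in $[\frac12,5]$.*

*(ii) There is a factorization with $1\times1$ pivots in which each column of $L$ has at most three off-diagonal nonzeros, all of modulus at most $2$. The graph of $K$ has treewidth at most three.*

**Proof.** For $K_0$, the null space of $A$ is the direct sum of two subspaces. The first is defined by $z(x)=0$. On it, $\xi$ has zero sum in each block, and
$$\|\xi\|^2=\sum|I|\theta_I^2\le2\|\eta\|^2 .$$
Hence $x^THx/\|x\|^2\in[\frac23,4]$ there. In the second subspace, $\eta=0$ and $\xi$ is constant in each block, with constants adding to zero. It has dimension $p-1$, and $x^THx=-\|x\|^2$ on it. The two subspaces are orthogonal and $H$-orthogonal, so (i) follows by continuity.

For (ii), eliminate all variables, then the midpoints in order of increasing interval length, and then $c_0$. A variable has at most three neighbors. When the midpoint of $I$ is reached, its only remaining neighbors are the ends of $I$. This gives the column counts and the treewidth.

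In $K_0$ the multipliers for the variables have modulus at most one. Let $Q=\sum\psi_I\psi_I^T/|I|$, which is the orthogonal projector onto the vectors with zero sum in each block. The Schur complement of $H$ is
$$-AH^{-1}A^T=D(I-\tfrac12Q)D^T=\tfrac12DD^T+\frac{2p}N\,e_0e_0^T,$$
where $e_0$ is the unit vector of $c_0$. Each column of $D$ has two nonzeros, both of modulus one. The Schur complement is therefore positive definite and diagonally dominant. Its pivots are positive and its multipliers have modulus at most one. Continuity completes the proof. ∎

### 4.3. The core of an index set

Let $E$ be any set of indices. An interval is *live* if at least half of its bundle belongs to $E$, and *dead* otherwise. It is a *core interval* if it and all intervals containing it are live. A position is *open* if it is a core interval, and *blocked* otherwise. The open positions and the maximal dead intervals partition each block into *cells*.

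The *core variables* are the variables of $E$ in the bundles of core intervals. The *core constraints* are $c_0$ and the midpoints of the core intervals; they need not belong to $E$. Three facts follow from the definitions.

- **(F1)** The core constraints are exactly the ends of the cells. Every neighbor of a core variable is a core constraint.
- **(F2)** In each block, the vectors $\psi_I$ of the core intervals with $|I|\ge2$ form an orthogonal basis for the vectors that are constant on cells and have zero sum. Indeed, they belong to this space, and their number is one less than the number of cells.
- **(F3)** A maximal dead interval $I$ has at least $|I|$ variables outside $E$, and each of them is adjacent to a core constraint.

A block is *nearly open* if at most $N/16$ of its positions are blocked.

## 5. Necessary Fill

We first show that a nearly open block carries negative curvature, which limits the admissible sets.

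**Lemma 5.1.** *For every $K$ with the pattern of Section 4 that is sufficiently close to $K_0$, and every admissible set $E$, the following hold.*

*(i) At most one block is nearly open.*

*(ii) If $p=1$ and the block is nearly open, then $E$ contains every core constraint.*

**Proof.** Consider first $K_0$, and a block with $\delta\le N/16$ blocked positions. Let $\sigma\in\{-1,1\}^N$ be constant on its cells. We construct $x$, supported on the core variables of this block, with
$$z(x)=\sigma,\qquad x^THx<0. \tag{5.1}$$

Put $\xi_i=0$ at blocked positions and $\xi_i=\sigma_i+\gamma$ at open positions, where $\gamma$ is chosen so that $\sigma-\xi$ has zero sum. Then $|\gamma|\le\delta/(N-\delta)$, and
$$\|\sigma-\xi\|^2\le\delta+\frac{\delta^2}{N-\delta}\le\frac N{15}<\frac{\|\sigma\|^2}9 .$$
The triangle inequality gives $\|\xi\|>2\|\sigma-\xi\|$. By (F2), $\sigma-\xi=\sum\theta_I\psi_I$, where the sum is over core intervals. In the bundle of each such $I$, give $|I|$ core variables the value $\theta_I$ and the other variables the value zero. Then $z(x)=\sigma$ and
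$$x^THx=4\sum|I|\theta_I^2-\|\xi\|^2=4\|\sigma-\xi\|^2-\|\xi\|^2<0 .$$

If two blocks are nearly open, use (5.1) with $\sigma\equiv1$ in one and $\sigma\equiv-1$ in the other. The sum of the two vectors satisfies all constraints.

Suppose instead that $p=1$, that the block is nearly open, and that a core constraint $c_j$ is not in $E$. If $j=0$, take $\sigma\equiv1$. Otherwise take $\sigma_i=1$ for $i\le j$ and $\sigma_i=-1$ for $i>j$, which is constant on cells by (F1). The vector $x$ then satisfies every constraint except $c_j$.

In both situations we have a vector of negative curvature that is supported in $E$ and satisfies the constraints of $E$. By Lemma 2.1, $E$ is not admissible for $K_0$.

It remains to see that this conclusion survives a perturbation. Let $V$ be the core variables of the one or two blocks involved. Let $R$ be their core constraints, with $c_j$ omitted in the second situation. Each of these blocks has an open position, so by (F2) the variables in $V$ produce every $z$ on these blocks that is constant on cells. The jumps of such a $z$ between cells are arbitrary, and adding a constant on one block adjusts $c_0$ freely. Hence $A[R,V]$ has full row rank for $K_0$.

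The orthogonal projector onto the null space of $A[R,V]$ is therefore continuous near $K_0$, and the projection of $x$ still has negative curvature. By (F1), no constraint of $E$ outside $R$ involves $V$. So $E$ remains inadmissible in a neighborhood of $K_0$. There are only finitely many sets $E$, and the lemma follows. ∎

Once the core constraints have been eliminated, their remaining neighbors stay coupled for the rest of the factorization.

**Lemma 5.2.** *Let $K$ be generic and nonsingular, with the pattern of Section 4. Let $E$ be a stage of any $LBL^T$-factorization, and suppose that $E$ contains all its core constraints. Let $X$ be the set of variables outside $E$ that are adjacent to a core constraint. Then $\operatorname{nnz}(L)\ge|X|^2/8$.*

**Proof.** Throughout the proof, the core is that of $E$. For each core interval with $|I|\ge2$, choose one core variable from its bundle and call it a *link*. Regard the link as an edge from the midpoint of $I$ to its left end. That end is $c_0$ or the midpoint of a longer core interval. The links therefore form a spanning tree on the core constraints.

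Let $F\supseteq E$ be a stage, and let $u,v\in X\setminus F$ be distinct. Since $K[F]$ is nonsingular, $A_F$ has full row rank. Hence the constraints of $F$ outside the core can be matched to variables of $F$. By (F1), none of these variables is a link. Let $W$ consist of these variables and all links, so that $|W|=m_F-1$.

Root the spanning tree at a core constraint adjacent to $u$. Match the root to $u$, and every other core constraint to the link leading toward the root. The constraints of $F$ are now matched onto $W\cup\{u\}$. The same can be done for $v$. By Lemma 2.3, entry $(u,v)$ of the Schur complement of $K[F]$ is nonzero.

At least $|X|/2$ pivots contain a member of $X$. Choose one member from each. For any two chosen members, the row of the later one has a nonzero of $L$ in the pivot columns of the earlier one. Counting these entries and the diagonal gives the result. ∎

**Theorem 5.1.** *Let $t\ge5$, $p\ge1$ and $n=p\,2^t(2t+1)$. Let $K$ be a generic matrix with the pattern of Section 4, sufficiently close to $K_0$. Then $K$ has the properties in Lemma 4.1, and every inertia-controlling factorization of $K$ satisfies*
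$$\operatorname{nnz}(L)\ge2^{-13}\,\frac{n^2}{(2t+1)^2}.$$
*If $p\ge2$, the same bound holds for every weakly inertia-controlling factorization.*

**Proof.** The matrix $K$ is nonsingular by Lemma 4.1. By Lemma 5.2, it suffices to find a stage $E$ that contains its core constraints and has $|X|\ge pN/32$.

Let $p\ge2$, and let $E$ be an admissible stage containing every constraint. By Lemma 5.1(i), at least $p-1\ge p/2$ blocks have more than $N/16$ blocked positions. Then (F3) gives $|X|\ge pN/32$.

Let $p=1$, and let $E$ be the first stage at which either all constraints have been eliminated or the block is nearly open. This stage is admissible. It contains its core constraints, trivially in the first case and by Lemma 5.1(ii) in the second. If at least $N/32$ positions are blocked, then (F3) gives $|X|\ge N/32$.

Otherwise the last pivot opened more than $N/32$ positions, because more than $N/16$ were blocked before it. This pivot has type $H^+$, $A^-$ or $HA$, so it contains at most one variable. Hence exactly one interval $I$ became live, and $I$ contains all the newly opened positions. It follows that $I$ is a core interval with $|I|>N/32\ge1$. Since $I$ has only just become live, exactly $|I|$ of its $2|I|$ variables lie outside $E$. They belong to $X$, so again $|X|\ge N/32$. ∎

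The upper and lower bounds can now be combined.

**Theorem 5.2.** *Let $w\ge3$ and $0\le k<n$. Let $\Phi_w(n,k)$ be the maximum of $\varphi(K)$ over KKT-matrices with $n$ variables, $A$ of full row rank, treewidth at most $w$, and at most $k$ nonpositive eigenvalues in the reduced Hessian. There are absolute constants $c,C>0$ such that*
$$\frac{c\,n^2}{\log^2\!\big(2n/(k+1)\big)}\;\le\;\Phi_w(n,k)\;\le\;\frac{C\,w^4n^2}{\log^2\!\big(2n/(k+1)\big)} .$$

**Proof.** The upper bound is Theorem 3.1. For $n<352=2^5\cdot11$, the lower bound follows from $\varphi(K)\ge n$.

For $n\ge352$, put $p=\min\{k+1,\lfloor n/352\rfloor\}$, and let $t$ be the largest integer with $p\,2^t(2t+1)\le n$. Then $t\ge5$ and $pN>n/(4t+6)$. If $p=k+1$, then $t\le\ell$; otherwise $n/p<704$ and $t=5$. In both cases
$$pN\ge n/(26\ell). \tag{5.2}$$
Take the matrix of Theorem 5.1 and add isolated variables with unit diagonal until there are $n$. Deleting these variables from an inertia-controlling factorization leaves an inertia-controlling factorization of the original matrix, with no more nonzeros. Hence $\Phi_w(n,k)\ge2^{-13}(pN)^2$. ∎

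## 6. Artificial Bounds

If the reduced Hessian has $k$ nonpositive eigenvalues, then $k$ suitable artificial constraints make it positive definite. Artificial *bounds*, which fix individual variables, are more convenient for sparse problems. Let $\beta(K)$ be the least size of a set $X$ of variables such that $H$ is positive definite on $\{x:Ax=0,\ x_X=0\}$. The dense example in [FM90, Section 7] has $\beta(K)$ of order $n$ with one negative eigenvalue. Bounded treewidth saves only a logarithmic factor.

**Theorem 6.1.** *Let $w\ge3$ be fixed, $n\ge704$ and $1\le k<n$. Over the matrices in Theorem 5.2, the maximum of $\beta(K)$ is $\Theta\big(n/\log(2n/(k+1))\big)$. The lower bound holds with $H$ diagonal.*

**Proof.** The set $X$ in (3.1) gives the upper bound. For the lower bound, take the matrix in the proof of Theorem 5.2, for which now $p\ge2$. The isolated variables may be ignored. Suppose that fixing $X$ gives positive definiteness. The other variables, together with a maximal set of rows that are independent on them, form an admissible set. Lemma 5.1(i), (F3) and (5.2) give $|X|\ge pN/32\ge n/(832\ell)$. ∎

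## 7. Short Constraints

The matrices of Section 4 have constraints of many different lengths. We now show that the fill is much smaller when all constraints are short.

Number the variables $1,\dots,n$, and let $\Gamma=\Gamma_n$. Apart from cancellation, this is the graph of $H+A^TA$. Let $C_j$ be the component of $j$ in the subgraph of $\Gamma$ on $\{1,\dots,j\}$. Let $U_j$ be the set of neighbors of $C_j$ numbered above $j$. Column $j$ of the symbolic Cholesky factor of $\Gamma$ has $1+|U_j|$ entries [RTL76].

Call $j$ *basic* if column $j$ of $A$ is not in the span of the earlier columns. For each basic $j$ in turn, choose a constraint $a_j$ so that $R_j=\{a_i:i\le j,\ i\text{ basic}\}$ is a maximal set of independent rows of the first $j$ columns. A constraint meets at most one component of the subgraph on $\{1,\dots,j\}$, so these columns form a block-diagonal matrix. In particular, $a_j$ meets $C_j$.

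**Lemma 7.1.** *Suppose that $\{j\}$ or $\{j,a_j\}$ is a pivot between two admissible stages, and that the later stage consists of $R_j$ and a subset of $\{1,\dots,j\}$. Below the pivot, its columns of $L$ have nonzeros only in the rows of uneliminated variables of $C_j$, of variables of $U_j$, and of at most $|U_j|$ constraints.*

**Proof.** Let $\rho$ be the rank of the columns of $A$ in $C_j$. The constraints that meet $C_j$ are independent and supported in $C_j\cup U_j$, so there are at most $\rho+|U_j|$ of them. Exactly $\rho$ of them belong to $R_j$. The set formed by $C_j$ and these $\rho$ constraints contains the pivot. Its only neighbors are in $U_j$ or among the other constraints that meet $C_j$, and none of these has been eliminated. The path condition of Section 2.3 gives the result. ∎

The first consequence is close in spirit to de Niet and Wubs [NW09], who also order the variables by the graph of $H+A^TA$ and then insert the constraints. No special structure of $A$ is needed here.

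**Theorem 7.1.** *If $Z^THZ$ is positive definite, then $\varphi(K)\le4\sum_j(1+|U_j|)$ for every numbering of the variables. If, in addition, the graph of $K$ has treewidth at most $w$ and all constraints have length at most $r$, then $\varphi(K)\le4(w+1)rn$.*

**Proof.** Let $E_j=\{1,\dots,j\}\cup R_j$. A null vector of $A_{E_j}$, extended by zeros, is a null vector of $A$. Thus every $E_j$ is admissible, and these sets are the stages of an inertia-controlling factorization. By Lemma 7.1, step $j$ produces at most two columns, each with at most $1+2|U_j|$ nonzeros. For the second statement, Lemma 2.4 gives a numbering with $1+|U_j|\le(w+1)r$. ∎

For an arbitrary reduced Hessian, we use nested dissection and take all pivots of type $HA$ first.

**Theorem 7.2.** *If the graph of $K$ has treewidth at most $w$ and all constraints have length at most $r$, then $\varphi(K)=O\big((w+1)\,r\,n\log(2n)\big)$.*

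**Proof.** Apply Lemma 2.4, and recursively remove a bag that leaves components of at most half the current size. This gives a rooted forest on the variables, of height $h\le(w+1)r\log(2n)$, in which every edge of $\Gamma$ joins a vertex to an ancestor [BGHK95]. Two variables are *comparable* if one is an ancestor of the other. There are at most $nh$ comparable pairs. Number descendants before ancestors. Then $C_j$ lies in the subtree of $j$, and $U_j$ consists of ancestors of $j$.

Take the pivots $\{j,a_j\}$ for the basic $j$, in order. At every stage $A_E$ is square and nonsingular, so the stage is admissible. By Lemma 7.1, these columns have $O(nh)$ nonzeros.

The remaining Schur complement is $S=Z^THZ$. Here the column of $Z$ for a nonbasic variable $j$ is the null vector of $A$ that equals one at $j$ and zero at the other nonbasic variables. It is supported in $C_j$. Subtrees of incomparable variables are disjoint and nonadjacent. Hence the off-diagonal nonzeros of $S$ occur only at comparable pairs.

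We maintain this property while factorizing $S$. Let $u$ be the first remaining variable, so that all its remaining neighbors are ancestors. If $S_{uu}\ne0$ or column $u$ vanishes, use $u$ as a $1\times1$ pivot. The update then couples only ancestors of $u$.

Otherwise let $v$ be the lowest ancestor with $S_{uv}\ne0$, and pivot on $\{u,v\}$. Let $s_u$ and $s_v$ be the two columns outside the pivot. Because $S_{uu}=0$, the update is a linear combination of $s_us_u^T$ and $s_us_v^T+s_vs_u^T$. The vector $s_u$ is supported on ancestors of $v$, and $s_v$ on variables comparable with $v$. The update therefore involves only comparable pairs.

In either case, the new columns of $L$ are supported on the last variable of the pivot and the variables comparable with it. Their total number of nonzeros is $O(nh)$. ∎

The final result shows that the logarithm in Theorem 7.2 is almost necessary.

**Theorem 7.3.** *For infinitely many $n$ there is a KKT-matrix with diagonal $H$, treewidth at most two and constraints of length at most four, for which every weakly inertia-controlling factorization has $\operatorname{nnz}(L)=\Omega(n\log n/\log\log n)$.*

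**Proof.** Let $q\ge4$, and take the complete $q$-ary tree with levels $0,\dots,q$. Each node has two variables and one constraint. The constraint involves the variables of the node and of its parent, if it has one. Thus $q^q\le n\le3q^q$. Eliminating upward from the leaves, with the variables of a node before its constraint, shows that the treewidth is at most two. Let $K$ be generic with $H$ diagonal and negative definite. Each constraint can be matched to a variable of its own node, so $A$ has full row rank.

An admissible stage containing all constraints has exactly $m$ variables, and they form a basis $\mathcal B$ for the columns of $A$. Match the constraints onto $\mathcal B$. Call a node a *borrower* if its constraint is matched to a variable of its parent, and an *owner* otherwise. The root is an owner, and every node has at most two borrowers among its children.

Let $\alpha$ be an owner. Its second variable either lies outside $\mathcal B$ or is matched to a child that is a borrower. In the latter case, the same alternative holds for each variable of that child. Descending in this way, we reach a variable $u_\alpha\notin\mathcal B$ and obtain an alternating path from $u_\alpha$ to the constraint of $\alpha$. The map $\alpha\mapsto u_\alpha$ is injective, since $\alpha$ is the first owner on the way from the node of $u_\alpha$ to the root.

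Let $\alpha'\ne\alpha$ be a leaf below $\alpha$ such that all nodes from $\alpha$ to $\alpha'$ are owners. Let $e$ be the variable matched to the constraint of $\alpha'$. The alternating path continues through these owners to $e$. There is also an alternating path from $u_{\alpha'}$ to $e$. With $W=\mathcal B\setminus\{e\}$, the constraints can therefore be matched onto $W\cup\{u_\alpha\}$ and onto $W\cup\{u_{\alpha'}\}$.

The remaining Schur complement is negative definite, so all later pivots are $1\times1$. By Lemma 2.3, each pair $(\alpha,\alpha')$ gives a different nonzero of $L$. For each of the levels $0,\dots,q-1$ of $\alpha$, there are at least $(q-2)^q\ge q^q/16$ such pairs. Hence $\operatorname{nnz}(L)\ge qn/48$, and $q=\Omega(\log n/\log\log n)$. ∎

## 8. Discussion

Theorem 5.1 with $p=1$ concerns a problem for which inertia control is not needed. The reduced Hessian is positive definite and well conditioned, and the unmodified Newton direction is available from a factor with at most four nonzeros per column. Yet no inertia-controlling order is sparse, even if it is chosen with full knowledge of the numerical values. Pivot thresholds only remove choices, so they cannot improve on this.

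Two relaxations are suggested in [FM90, Section 10]. The first accepts further pivots when their columns of $L$ avoid the rows of $A$. Such a pivot reveals feasible negative curvature, so this relaxation has no effect when $p=1$. The second starts with an unrestricted factorization and returns to an earlier stage if the inertia proves wrong. This does avoid the cost when $p=1$. However, its final factorization is weakly inertia-controlling, so Theorem 5.1 applies with $p=2$, where there is a single negative eigenvalue. Our lower bounds do not apply to methods that refactorize a shifted matrix [WB06] or solve an auxiliary system [CG84].

Theorem 5.1 carries over to the primal-dual matrices of [FG98], when the zero block is replaced by a small generic negative diagonal matrix. Correct inertia of $K[E]$ still forces $H_E$ to be positive definite on the null space of $A_E$, which is all that Lemma 5.1 uses. In Lemma 5.2, the constraints outside the core are removed from the minor by setting their rows of $A$ to zero and their diagonal entries to $-1$. The diagonal entries of the core constraints are set to zero.

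Some matters are left unresolved. We have not determined the analogue of Theorem 5.2 for treewidth at most two, or its sharp dependence on $w$. A factor $\log\log n$ separates Theorems 7.2 and 7.3. Finally, the orders constructed in Sections 3 and 7 are sparse, but we have not shown that they are numerically stable.

## References

[BGHK95] H. L. Bodlaender, J. R. Gilbert, H. Hafsteinsson, and T. Kloks. Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. *J. Algorithms*, 18, 238–255, 1995.

[Bri07] R. Bridson. *An ordering method for the direct solution of saddle-point matrices.* Preprint, University of British Columbia, 2007.

[CG84] A. R. Conn and N. I. M. Gould. On the location of directions of infinite descent for nonlinear programming algorithms. *SIAM J. on Numerical Analysis*, 21, 1162–1179, 1984.

[DGR*91] I. S. Duff, N. I. M. Gould, J. K. Reid, J. A. Scott, and K. Turner. The factorization of sparse symmetric indefinite matrices. *IMA J. of Numerical Analysis*, 11, 181–204, 1991.

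[FG98] A. Forsgren and P. E. Gill. Primal-dual interior methods for nonconvex nonlinear programming. *SIAM J. on Optimization*, 8, 1132–1152, 1998.

[FHT20] M. Fürer, C. Hoppen, and V. Trevisan. Efficient diagonalization of symmetric matrices associated with graphs of small treewidth. In *Proceedings of ICALP*, 2020.

[FM90] A. L. Forsgren and W. Murray. *Newton methods for large-scale linear equality-constrained minimization.* Report SOL 90-6, Stanford University, 1990. Published in *SIAM J. on Matrix Analysis and Applications*, 14, 560–587, 1993. Our section and lemma numbers refer to the report.

[For02] A. Forsgren. Inertia-controlling factorizations for optimization algorithms. *Applied Numerical Mathematics*, 43, 91–107, 2002.

[GKR12] P. E. Gill, V. Kungurtsev, and D. P. Robinson. *Negative curvature and second-order optimality for regularized SQP.* arXiv:1205.2304, 2012.

[Gou85] N. I. M. Gould. On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem. *Mathematical Programming*, 32, 90–99, 1985.

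[LSS18] S. Lungten, W. H. A. Schilders, and J. A. Scott. Preordering saddle-point systems for sparse $LDL^T$ factorization without pivoting. *Numerical Linear Algebra with Applications*, 25, e2173, 2018.

[NW09] A. C. de Niet and F. W. Wubs. Numerically stable $LDL^T$-factorization of $\mathcal F$-type saddle point matrices. *IMA J. of Numerical Analysis*, 29, 208–234, 2009.

[RS86] N. Robertson and P. D. Seymour. Graph minors. V. Excluding a planar graph. *J. Combinatorial Theory, Series B*, 41, 92–114, 1986.

[RTL76] D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM J. on Computing*, 5, 266–283, 1976.

[Sol25] E. Solomonik. *Sparse LDL, LU, and inverse butterfly factorization via tree decomposition.* arXiv:2504.20305, 2025.

[Tum02] M. Tůma. A note on the $LDL^T$ decomposition of matrices from saddle-point problems. *SIAM J. on Matrix Analysis and Applications*, 23, 903–915, 2002.

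[WB06] A. Wächter and L. T. Biegler. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Mathematical Programming*, 106, 25–57, 2006.
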